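# Robust-Adaptive Interval Predictive Control: Two Counterexamples and a Short Proof for an Amended Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leurent, Efimov and Maillard proposed a predictive controller for constrained linear systems with unknown parameters. Their main theorem asserts stability in a terminal set, recursive feasibility with arrival in that set in finite time, and constraint satisfaction. Two scalar examples show that the theorem is false as stated: from a feasible start, the controller may lose feasibility, or it may never arrive. We amend the algorithm with two known devices, a fallback to the previous prediction and a fixed arrival deadline. All three conclusions then follow from one short induction. The proof uses the original standing assumptions and a feasible start, with the state constraint imposed on the whole predicted box and no predictor updates after the switch to the terminal feedback. It needs no optimality, no nesting of successive predictions and no monotonicity of the disturbance bounds. Neither amendment can be omitted.

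## I. Introduction

Model predictive control (MPC) of an uncertain plant has to respect the constraints along every trajectory that the uncertainty allows. An interval predictor [2] encloses these trajectories in a box whose corners obey one known differential equation. Leurent, Efimov and Maillard [1] combined such a predictor with least squares estimation in a dual-mode controller. Their main result, [1, Theorem 2], claims:

1. input-to-state stability (ISS) of the predictor, and practical ISS of the plant, in a terminal set;
2. recursive feasibility, and arrival in that set in finite time;
3. constraint satisfaction.

The argument for the second claim rests on two comparisons. Successive predictions are compared to obtain feasibility, and costs are compared to obtain arrival. Discrete-time interval schemes were later developed in [3]–[5]. In [5], for instance, feasibility again comes from nested predictions, and convergence from a decrease condition on the terminal cost. We know of no later proof or correction of the theorem of [1] itself.

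That theorem cannot be proved for the algorithm as published, because both halves of its second claim are false. We prove all three claims for an amended algorithm, which has the same cost, horizon, terminal set and feasible initial conditions. The amendments also make the proof simpler, since they remove both comparisons. For the unamended algorithm we obtain the first and third claims for as long as it remains defined.

Both amendments come from earlier work. The first accepts new information only if the problem stays feasible. This is the conditional update of Hewing and Zeilinger [6], which builds on [7]; a backup of this kind is used for model updates in [8]. The second prevents the arrival time from receding, as in variable-horizon MPC [9], [10]. The induction is the classical shift argument [11], and relying on feasibility alone is the theme of [12]. The estimator, predictor and Lyapunov function are those of [1], [2]. Our contribution is the counterexamples and a complete proof of the corrected statement, which invokes no result of [1] or [2].

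Section II fixes the setting. Section III treats the estimator, and Section IV the predictor and its terminal feedback. Section V gives the algorithm and the main theorem. The counterexamples are in Section VI.

## Notation

The Euclidean norm is $|\cdot|$. The supremum norms on $[s,t]$ and $[0,\infty)$ are $\|\cdot\|_{[s,t]}$ and $\|\cdot\|_\infty$. The symbols $\le$, $\min$ and $\max$ act entrywise, with $a^+=\max\{a,0\}$ and $a^-=a^+-a$. The semidefinite order is $\preceq$. A square matrix is Metzler if its off-diagonal entries are nonnegative. Stacked vectors are written $(a,b)$. For $\xi=(\underline x,\overline x)$ we put $[\xi]=\{x:\underline x\le x\le\overline x\}$. Signals are measurable, and differential relations hold almost everywhere.

## II. Problem Statement

The plant and its measurements are
$$\dot x=A(\theta)x+Bu+D\omega,\qquad y_1=x+\nu_1,\qquad y_2=\dot x+\nu_2, \tag{1}$$
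with $x\in\mathbb R^p$, $u\in\mathbb R^q$ and $\omega\in\mathbb R^r$. The matrices $B,D$ are known. The unknown constant $\theta$ lies in a known compact set $\Theta\subset\mathbb R^d$. Assumptions are numbered as in [1].

**Assumption 1.** Known bounded signals satisfy $\underline\omega\le\omega\le\overline\omega$ and $\underline\nu_j\le\nu_j\le\overline\nu_j$ for $j=1,2$. Known vectors satisfy $\underline x_0\le x(0)\le\overline x_0$.

Consequently $x(t)\in[\xi^{\rm m}(t)]$, where
$$\xi^{\rm m}=(y_1-\overline\nu_1,\;y_1-\underline\nu_1). \tag{2}$$
This corrects a sign slip in [1], which prints $(y_1-\underline\nu_1,\,y_1+\overline\nu_1)$.

### A. Problem

Bounded sets $\mathbb X\supset[\underline x_0,\overline x_0]$ and $\mathbb U$ are given. The state is to be brought near the origin while
$$x(t)\in\mathbb X,\qquad u(t)\in\mathbb U. \tag{3}$$
Predictions will be confined to
$$\mathcal X=\{\xi\in\mathbb X^2:[\xi]\subset\mathbb X\}.$$
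If $\mathbb X$ is a box, as in the experiment of [1], then $\mathcal X$ is the set $\mathbb X^2$ used there. For other sets we read $\mathbb X^2$ as $\mathcal X$, since a set can contain two corners of a box without containing the box.

## III. Model Estimation

**Assumption 2.** $A(\theta)=A+\sum_{j=1}^d\theta_j\phi_j$, where $A,\phi_1,\dots,\phi_d$ are known.

Put $y=y_2-Ay_1-Bu$ and $\Phi=[\phi_1y_1\ \cdots\ \phi_dy_1]$. Then
$$y=\Phi\theta+\eta,\qquad \eta=D\omega-A(\theta)\nu_1+\nu_2,$$
and Assumption 1 supplies a known bound $\bar\eta\ge\|\eta\|_\infty$.

**Assumption 3.** For some $\ell,\vartheta>0$ and all $t\ge0$, $\int_t^{t+\ell}\Phi^\top\Phi\,ds\succeq\vartheta I$.

For $t\ge\ell$, let $\hat\theta(t)$ minimize $\int_0^t|y-\Phi\theta'|^2ds$ over $\theta'\in\mathbb R^d$. The confidence set of [1] is
$$\hat\Theta(t)=\Big\{\theta'\in\Theta:\ |\hat\theta(s)-\theta'|\le\tfrac{2\ell}{\vartheta}M\bar\eta\ \text{ for all }s\in[\ell,t]\Big\},$$
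where
$$M=\max_j\|\phi_j\|_2\Big(\sup_{x\in\mathbb X}|x|+\max\{\|\underline\nu_1\|_\infty,\|\overline\nu_1\|_\infty\}\Big).$$
In particular, $\hat\Theta(t)=\Theta$ for $t<\ell$.

**Proposition 1.** Under Assumptions 1–3, if $x\in\mathbb X$ on $[0,t]$, then $\theta\in\hat\Theta(t)$.

*Proof.* Let $s\in[\ell,t]$ and $\varepsilon=\hat\theta(s)-\theta$. The function $\Phi\varepsilon$ is the orthogonal projection of $\eta$, in $L^2([0,s];\mathbb R^p)$, onto the span of the columns of $\Phi$. Since $\lfloor s/\ell\rfloor\ge s/(2\ell)$,
$$\frac{\vartheta s}{2\ell}|\varepsilon|^2\le\int_0^s|\Phi\varepsilon|^2\le s\bar\eta^2 .$$
Next, $|\nu_1|^2\le|\underline\nu_1|^2+|\overline\nu_1|^2$ gives $\vartheta\le\int_0^\ell|\phi_1y_1|^2\le2\ell M^2$. Hence $|\varepsilon|\le\sqrt{2\ell/\vartheta}\,\bar\eta\le(2\ell/\vartheta)M\bar\eta$. ∎

## IV. State Prediction

### A. The predictor

A *model* is a triple $\mathcal M=(A_0,\Delta A_+,\Delta A_-)$ with $\Delta A_\pm\ge0$. It *covers* $\theta$ if
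$$-\Delta A_-\le A(\theta)-A_0\le\Delta A_+ ,$$
and it covers a set if it covers each of its points. In [1], one encloses $A(\hat\Theta(t))$ in a polytope $A_0+\operatorname{conv}\{\Delta A_j\}$ and takes $\Delta A_\pm=\sum_j\Delta A_j^\pm$. Any such model covers $\hat\Theta(t)$.

**Assumption 4.** In each model used, $A_0$ is Metzler.

As in [1], any change of coordinates needed for this is taken to have been made. The predictor for $\xi=(\underline x,\overline x)$ is
$$\dot\xi=\mathcal A_0\xi+\mathcal A_1\xi^++\mathcal A_2\xi^-+\mathcal Bu+\delta, \tag{4}$$
where
$$\mathcal A_0=\begin{bmatrix}A_0&0\\0&A_0\end{bmatrix},\quad
\mathcal A_1=\begin{bmatrix}0&-\Delta A_-\\0&\Delta A_+\end{bmatrix},\quad
\mathcal A_2=\begin{bmatrix}-\Delta A_+&0\\\Delta A_-&0\end{bmatrix},$$
$$\mathcal B=\begin{bmatrix}B\\B\end{bmatrix},\qquad
\delta=\begin{bmatrix}D^+\underline\omega-D^-\overline\omega\\D^+\overline\omega-D^-\underline\omega\end{bmatrix}.$$
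We allow the model to be piecewise constant in time. The following inclusion property is due to [2]. We prove it by the usual Grönwall estimate on negative parts.

**Proposition 2.** Let Assumptions 1 and 4 hold. Drive (1) and (4) by the same bounded control on $[s,t]$, with a model that covers $\theta$ throughout. If $x(s)\in[\xi(s)]$, then $x\in[\xi]$ on $[s,t]$.

*Proof.* It suffices to treat a constant model. Put $e=(\underline e,\overline e)=(x-\underline x,\ \overline x-x)$. Covering gives
$$-\Delta A_-x^+-\Delta A_+x^-\le(A(\theta)-A_0)x\le\Delta A_+x^++\Delta A_-x^- .$$
Also $x^+\le\overline x^++\overline e^-$, $x^-\le\underline x^-+\underline e^-$ and $D\omega\in[\delta]$. Subtracting the two dynamics therefore yields
$$\dot e\ge\mathcal A_0e-Le^-,\qquad L=\begin{bmatrix}\Delta A_+&\Delta A_-\\\Delta A_-&\Delta A_+\end{bmatrix}.$$
Since $\mathcal A_0$ is Metzler and $e_j^-e_j^+=0$, we have $(e^-)^\top\mathcal A_0e^+\ge0$. Thus
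$$\tfrac12\tfrac{d}{dt}|e^-|^2=-(e^-)^\top\dot e\le\|\mathcal A_0+L\|_2\,|e^-|^2 .$$
As $e^-(s)=0$, Grönwall's inequality gives $e^-\equiv0$. ∎

### B. Stabilizing control

Fix a model and consider the feedback
$$\kappa(t,\xi)=K_0\xi+K_1\xi^++K_2\xi^-+S\delta(t). \tag{5}$$
Put $\tilde\delta=(\mathcal BS+I)\delta$ and $z=(\xi,\xi^+,\xi^-,\tilde\delta)$. The closed loop is $\dot\xi=Fz$, where
$$F=[\,\mathcal A_0+\mathcal BK_0\quad\mathcal A_1+\mathcal BK_1\quad\mathcal A_2+\mathcal BK_2\quad I\,].$$
It is globally Lipschitz in $\xi$, so solutions exist for all future times.

For diagonal $2p\times2p$ matrices $P,Z_\pm,Q,Q_\pm,\Psi,\Psi_\pm,\Gamma$, set
$$G=[\,P\quad Z_+\quad -Z_-\quad 0\,],\qquad
R=\begin{bmatrix}Q&\Psi_+&-\Psi_-&0\\\Psi_+&Q_+&\Psi&0\\-\Psi_-&\Psi&Q_-&0\\0&0&0&-\Gamma\end{bmatrix}.$$
The matrix inequalities of [1] then read
$$\begin{gathered}
\Upsilon:=G^\top F+F^\top G+R\preceq0,\qquad \underline P:=P+\min\{Z_+,Z_-\}\succ0,\qquad\Gamma\succ0,\\
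\Omega:=Q+\min\{Q_+,Q_-\}+2\min\{\Psi_+,\Psi_-\}\succ0 .
\end{gathered}\tag{6}$$
Following [1], let $\overline P=P+Z_+^++Z_-^+$, $\alpha=\min_j\Omega_{jj}/\overline P_{jj}>0$, and
$$V(\xi)=\xi^\top P\xi+(\xi^+)^\top Z_+\xi^++(\xi^-)^\top Z_-\xi^-,$$
$$\mathbb X_f=\Big\{\xi:\ V(\xi)\le\alpha^{-1}\sup_{t\ge0}\tilde\delta^\top\Gamma\tilde\delta\Big\}.$$
Coordinate by coordinate, $\xi^\top\underline P\xi\le V(\xi)\le\xi^\top\overline P\xi$, so $\mathbb X_f$ is compact. The next proof is the computation of [1] in factored form.

**Proposition 3.** If (6) holds, every solution of (4) under (5) satisfies, for $t\ge s$,
$$V(\xi(t))\le e^{-\alpha(t-s)}V(\xi(s))+\frac{1-e^{-\alpha(t-s)}}{\alpha}\sup_{[s,t]}\tilde\delta^\top\Gamma\tilde\delta. \tag{7}$$
In particular, $\mathbb X_f$ is forward invariant.

*Proof.* The function $V$ is $C^1$ with gradient $2Gz$, so $\dot V=2z^\top G^\top Fz\le-z^\top Rz$. The blocks of $R$ are diagonal and $\xi_j^+\xi_j^-=0$, whence
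$$\begin{aligned}
z^\top Rz+\tilde\delta^\top\Gamma\tilde\delta&=(\xi^+)^\top(Q+Q_++2\Psi_+)\xi^++(\xi^-)^\top(Q+Q_-+2\Psi_-)\xi^-\\
&\ge\xi^\top\Omega\xi\ge\alpha V .
\end{aligned}$$
Thus $\dot V\le-\alpha V+\tilde\delta^\top\Gamma\tilde\delta$, which integrates to (7). ∎

## V. Robust Control

**Assumption 5.** The inequalities (6) hold for some feedback (5) and some model $\mathcal M_*$ covering $\Theta$. Moreover, $\mathbb X_f\subset\mathcal X$, and $\kappa(t,\xi)\in\mathbb U$ for all $\xi\in\mathbb X_f$ and $t\ge0$.

Fix $0<\tau<T$ and put $t_i=i\tau$. Choose any integer $N$ with $t_N\ge T$, and call $t_N$ the *deadline*.

*Data* at $t_i$ consist of a vector $\xi_i\in\mathbb R^{2p}$ and a piecewise constant model on $[t_i,t_i+T]$. A *plan* for these data is a pair $(\xi,u)$ on that interval such that:

- a) $\xi$ solves (4) with $\xi(t_i)=\xi_i$;
- b) $\xi\in\mathcal X$ and $u\in\mathbb U$ throughout;
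- c) $\xi(t_i+T)\in\mathbb X_f$;
- d) $\xi(t_N)\in\mathbb X_f$, if $t_N\in[t_i,t_i+T]$.

Given weights $W_1,W_2,W_3\succeq0$, its cost is
$$\xi(t_i+T)^\top W_1\xi(t_i+T)+\int_{t_i}^{t_i+T}\big(\xi^\top W_2\xi+u^\top W_3u\big)\,ds. \tag{8}$$

The *fresh* data at $t_i$ are $\xi^{\rm m}(t_i)$ and a constant model covering $\hat\Theta(t_i)$. For $i\ge1$, the *inherited* data take $\xi_i$ to be the value of the previous plan at $t_i$. They keep the previous model until $t_{i-1}+T$ and use $\mathcal M_*$ afterwards.

The **amended scheme** acts as follows at each $t_i$, until it switches.

1. Select the fresh data if they have $\xi_i\in\mathbb X_f$ or admit a plan. Otherwise select the inherited data.
2. If $\xi_i\in\mathbb X_f$, *switch*: for all $t\ge t_i$ apply (5), with $\xi$ generated from $\xi_i$ by (4) and $\mathcal M_*$.
3. Otherwise choose a plan, for example a minimizer of (8), and apply its control on $[t_i,t_{i+1})$.

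The **original scheme** of [1] omits d), always selects the fresh data, and always minimizes (8). We make explicit two conventions from the proof in [1]. That proof assumes a feasible start. It also treats the terminal mode as in step 2, since it applies the stability estimate for $\mathcal M_*$ without interruption after the switch.

**Theorem 1.** Let Assumptions 1–5 hold. Suppose that the fresh data at $t=0$ have $\xi_0\in\mathbb X_f$ or admit a pair satisfying a)–c). Then, for every deadline $t_N\ge T$ and every choice of plans, the amended scheme has the following properties.

1. *ISS of $\xi$ and practical ISS of $x$ in $\mathbb X_f$.* After a switch at $t_k$, $\xi$ remains in $\mathbb X_f$, and for $t\ge t_k$
$$\begin{gathered}
|x(t)|\le|\xi(t)|\le Ce^{-\alpha(t-t_k)/2}|\xi(t_k)|+\gamma\|(\underline\omega,\overline\omega)\|_{[t_k,t]},\\
|\xi(t_k)|\le\sqrt2\,|x(t_k)|+\zeta,
\end{gathered}\tag{9}$$
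where $C,\gamma,\zeta$ do not depend on the trajectory.
2. *Recursive feasibility and arrival.* The selected data admit a plan at every sampling instant before the switch, and the switch occurs no later than $t_N$.
3. *Constraint satisfaction.* The constraints (3) hold for all $t\ge0$.

*Proof.* Call data at $t_i$ *valid* if $x(t_i)\in[\xi_i]$ and their model covers $\theta$ throughout. We prove the following by induction, for each $i$ with no switch before $t_i$.

> $(H_i)$ The constraints (3) hold on $[0,t_i)$. The data selected at $t_i$ are valid, and they have $\xi_i\in\mathbb X_f$ or admit a plan.

At $i=0$ the fresh data are valid by (2) and $\hat\Theta(0)=\Theta$. Condition d) is void or repeats c), so $(H_0)$ holds.

Assume $(H_i)$ with no switch at $t_i$, and let $(\xi,u)$ be the chosen plan. By Proposition 2 and b), $x\in[\xi]\subset\mathbb X$ on $[t_i,t_{i+1}]$, and (3) holds on $[0,t_{i+1})$. Hence the inherited data at $t_{i+1}$ are valid. So are the fresh data, by (2) and Proposition 1.

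Continue the plan beyond $t_i+T$ using $\mathcal M_*$ and (5). By c) and Proposition 3 the continuation stays in $\mathbb X_f$, where Assumption 5 gives b). The restriction to $[t_{i+1},t_{i+1}+T]$ therefore satisfies a)–c) for the inherited data. It satisfies d) by the old plan if $t_N\le t_i+T$, and by invariance otherwise. So the inherited data admit a plan, and $(H_{i+1})$ holds whichever data step 1 selects.

If there is no switch before $t_N$, then $(H_N)$ and d) force $\xi_N\in\mathbb X_f$. This proves 2).

Let $t_k$ be the switching time. We have $x(t_k)\in[\xi_k]$, and $\mathcal M_*$ covers $\theta$. Propositions 2 and 3 then give $x\in[\xi]$ and $\xi\in\mathbb X_f$ on $[t_k,\infty)$. With Assumption 5 and $(H_k)$, this proves 3).

Finally, $x\in[\xi]$ implies $|x|\le|\xi|\le\sqrt2|x|+|\overline x-\underline x|$. Since $\tilde\delta$ is linear in $(\underline\omega,\overline\omega)$, there is a constant $g$ with $\tilde\delta^\top\Gamma\tilde\delta\le g|(\underline\omega,\overline\omega)|^2$. Taking square roots in (7) gives (9) with
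$$C^2=\frac{\lambda_{\max}(\overline P)}{\lambda_{\min}(\underline P)},\qquad\gamma^2=\frac{g}{\alpha\lambda_{\min}(\underline P)},\qquad\zeta=\max_{\xi\in\mathbb X_f}|\overline x-\underline x| .$$
This proves 1). ∎

The hypothesis of [1] that $\overline\omega$ and $\overline\omega-\underline\omega$ are non-increasing was not used. The amendments may discard a measurement or exclude a cheaper plan. With a late enough deadline, however, they leave any given successful run of the original scheme unchanged.

**Corollary 1.** Under the hypotheses of Theorem 1, the original scheme satisfies (3) for as long as it is defined. If it switches at $t_k$, it has property 1), and its run is a run of the amended scheme for every deadline $t_N\ge t_k+T$.

*Proof.* Suppose that the original scheme is defined at $t_0,\dots,t_k$, and take $t_N\ge t_k+T$. At these instants d) is void or repeats c), so the amended scheme can make the same decisions. The proof of Theorem 1, which uses Assumption 3 only on the elapsed time, applies. ∎

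## VI. Counterexamples

Both examples use the scalar plant
$$\dot x=-x+u+\omega,\qquad\underline\omega\equiv9,\quad\overline\omega\equiv11,\quad\mathbb X=[-50,50],$$
with $A=0$, $\phi_1=1$, $\Theta=\{-1\}$ and $\nu_2\equiv0$. The disturbance bounds are constant, so the monotonicity hypothesis of [1] holds. The choice of enclosing polytope is left to the designer in [1]. We take the exact one, so every model is $(-1,0,0)$.

In terms of the centre $c=(\underline x+\overline x)/2$ and half-width $h=(\overline x-\underline x)/2$, the predictor is
$$\dot c=-c+u+10,\qquad\dot h=1-h .$$

Let $K_0=K_1=K_2=0$ and $S=-\frac12[1\ \ 1]$, which minimizes $\|\mathcal BS+I\|_2$ as [1] prescribes. Then $\kappa\equiv-10$ and $\tilde\delta=(-1,1)$. Take $P=Q=\Gamma=I_2$ and the other diagonal matrices zero. For arbitrary $z=(z_1,\dots,z_4)$ we get $z^\top\Upsilon z=-|z_1-z_4|^2$. So (6) holds, $\alpha=1$, and
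$$\mathbb X_f=\{|\xi|^2\le2\}=\{c^2+h^2\le1\}.$$
Assumptions 2, 4 and 5 thus hold whenever $-10\in\mathbb U$. The signals below satisfy Assumption 1, and we check Assumption 3 in each case.

### A. Feasibility can be lost

Let $\mathbb U=[-10,10]$ and $T=\ln(5/4)$, with any $\tau\in(0,T)$ and any weights. Take
$$x(0)=\tfrac32,\qquad[\underline x_0,\overline x_0]=[\tfrac12,\tfrac32],\qquad\omega\equiv11,$$
$$\overline\nu_1=-\underline\nu_1=-\nu_1=\tfrac12(1-t/\tau)^+ .$$
Every control in $\mathbb U$ gives $\dot x\ge1-x$, so $x(t)\ge1+\frac12e^{-t}$. Hence $\Phi=y_1\ge\frac12$, and Assumption 3 holds with $\ell=1$, $\vartheta=\frac14$.

At $t=0$ the measurement gives $(c,h)=(1,\frac12)$, outside $\mathbb X_f$. The control $u\equiv-10$ satisfies b) and leads to $(c,h)(T)=(\frac45,\frac35)$, on the boundary of $\mathbb X_f$. Any other control increases $c(T)$ and leaves $h(T)$ unchanged. This plan is therefore the only one, and it is optimal.

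At $t=\tau$ the measurement is exact, so $(c,h)=(x(\tau),0)$ with $x(\tau)>\frac75$. This is outside $\mathbb X_f$. Every control in $\mathbb U$ gives $\dot c\ge-c$, and thus
$$c(\tau+T)>\tfrac45\cdot\tfrac75>1 .$$
**The problem at $t_1$ is infeasible.**

The new interval $\{x(\tau)\}$ lies inside the predicted one, so the nesting invoked in [1] holds here and does not suffice. The failure occurs before time $\ell$, so the estimator plays no part. Adding d) cannot restore feasibility. Hence the fallback cannot be omitted from Theorem 1.

### B. The terminal set may never be reached

Let $\mathbb U=[-50,50]$, $T=2$, $\tau=1$, $W_1=W_2=I_2$ and $W_3=2$. Take zero noise and noise bounds, $\omega\equiv10$, and $x(0)=\underline x_0=\overline x_0=5$. On each sampling interval the true state then equals the predicted centre.

Suppose that $|x(t_i)-5|\le2$. Measure time from $t_i$ and put $v=c-5$, so that $|v(0)|\le2$ and $u=\dot v+v-5$. The half-width $h$ lies in $[0,1]$ and does not depend on $u$. Condition c) therefore confines $v(2)$ to a nonempty compact subinterval of $[-6,-4]$. The running cost is $2(c^2+u^2+h^2)$, and
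$$c^2+u^2=\dot v^2+2v^2+50+\tfrac{d}{ds}(v-5)^2 .$$

Fix an allowed value of $v(2)$ and ignore b) for the moment. Minimizing (8) amounts to minimizing the strictly convex functional $\int_0^2(\dot v^2+2v^2)\,ds$ with fixed endpoints. Its unique minimizer solves $\ddot v=2v$.

For this solution $(v^2)''=2\dot v^2+4v^2\ge0$, so $|v|\le6$ and $|\ddot v|\le12$. By the mean value theorem, $|\dot v|\le4$ at some point, hence $|\dot v|\le28$ everywhere. Thus $|u|\le39$ and $|c|+h\le12$, and b) holds after all.

Minimizing over the compact range of $v(2)$, we find that an optimal plan exists and that every optimal plan solves $\ddot v=2v$. Since $\cosh\sqrt2>2$,
$$|v(1)|=\frac{|v(0)+v(2)|}{2\cosh\sqrt2}\le\frac{2+6}{4}=2 .$$
Convexity of $v^2$ gives $|v|\le2$ on $[0,1]$. By induction on $i$,
$$3\le x(t)=c(t)\le7\qquad\text{for all }t\ge0 .$$
In particular, Assumption 3 holds with $\ell=1$, $\vartheta=9$. **Every problem is feasible, yet $\mathbb X_f$ is never reached.**

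Each plan postpones its approach to $\mathbb X_f$ to the second half of the horizon, which is never executed. The same proof works for every $W_1$, and also if the predictor is never restarted from measurements. The fallback is never triggered here, so the deadline cannot be omitted from Theorem 1.

## Conclusion

The interval predictive controller of [1] guarantees neither recursive feasibility nor arrival in its terminal set. With a fallback and a deadline, and under the conventions of Sections II and V, it has all three properties claimed for it from any feasible start. The proof uses only that the true parameter stays in the confidence set, the true state stays in the predicted box, and the terminal set is invariant.
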